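\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\DeclareMathOperator{\erf}{erf}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\Var}{Var}
\newcommand{\Ls}{\mathcal L}
\newcommand{\Hs}{\mathcal H}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Low-Loss Solutions Lie in High-Order Channels to Infinity:\\ Bias-Free Erf Networks with Generic Single-Index Targets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a channel to infinity, the input weights of several neurons merge, their output weights diverge, and together they implement a unit gated by derivatives of the activation function. We show that channels are the rule in a classical model: one hidden layer of erf neurons without biases, Gaussian inputs, population squared loss, and a single-index target. The target's link function is odd and generic, in the sense that it carries an arbitrarily small Gaussian perturbation whose Hermite coefficients decay like $k^{-s}$. Almost surely there is a positive loss level below which no network, of any width or input dimension, has a critical point. At infinity, a critical single-index solution whose gates each need at most $\kappa$ merging neurons has loss at least $c(\kappa\log^3 2\kappa)^{1-2s}$, whatever the width. If the unperturbed link is smooth enough, this bound is sharp up to logarithms, and minimizing the loss at large width $r$ forces at least $cr/\log^3 r$ neurons to merge. Gradient flow from LeCun initialization diverges with probability at least $1-Ce^{-cr}$. For scalar inputs, and in every dimension under a non-oscillation condition, its limits along typical times lie at the ends of channels whose order grows without bound with the width.
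\end{abstract}

\section{Introduction}

Convergence theorems for neural network training usually assume that the parameters stay bounded, and descriptions of loss landscapes usually concern critical points with finite parameters. Martinelli et al.\ \cite{martinelli} observed that gradient flow on small regression networks often escapes this picture. It follows a \emph{channel to infinity}, along which two neurons merge into a gated linear unit while their output weights diverge. They verified the stability of such channels for two erf neurons and one target. They left open how probable channels are in large networks, and what role is played by channels with many neurons.

If channels were just one kind of minimum among several, a wider network would also offer good finite minima, and training might find those. We prove that this does not happen in the model of their two-neuron example, extended to every width, every input dimension and generic single-index targets (Section~\ref{sec:setup}). Below a fixed loss level there are no finite critical points at all. Below a second level, merging neurons in pairs is no longer enough, and the same holds for groups of any fixed size. For this model we obtain three results.
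\begin{enumerate}
\item The loss of a critical solution is bounded below in terms of the order of its largest gate, independently of the width. In a bounded range of input weights, the solution has only polylogarithmically many distinct gates (Section~\ref{sec:gap}).
\item At large width $r$ the loss has no minimizer. For smooth enough unperturbed targets, every minimizing sequence has a subsequence along which at least $cr/\log^3r$ neurons merge (Section~\ref{sec:flow}).
\item Gradient flow from LeCun initialization diverges with probability exponentially close to one. For scalar inputs, or under a non-oscillation condition, it does so along channels of high order (Section~\ref{sec:flow}).
\end{enumerate}

\subsection{Related Work}

\textit{Divergent training:} Gallon et al.\ \cite{gallon} prove blow-up in particular regression problems. Kranz et al.\ \cite{kranz} prove divergence for nonlinear polynomial targets, once the loss is below a threshold that depends on the architecture. Lau \cite{lau} treats generic finite data and networks with a scalar bottleneck and $\sigma''(0)\ne0$. He finds an open set of divergent initializations, whose probability under the Gaussian initializations he considers decays at least exponentially with the width. He also obtains large divergence probabilities in subspace-fitting models, where the cause is the choice of coordinate chart. Our threshold holds for generic targets and is uniform in the width. This uniformity is why wide, randomly initialized networks cross it.

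\textit{Limits of networks:} Networks of fixed size do not form a closed set \cite{petersen}. Best approximations can fail to exist on sets of positive measure, for tensors \cite{desilva} and for networks \cite{lim}. Describing the limits by divided differences is classical for exponential sums and $\gamma$-polynomials \cite{braess}, and has been carried out for tanh networks in \cite{bioli}. We use the same device in Section~\ref{sec:limits}. Our question is which of these limits can be critical.

\textit{Wide networks:} Erf networks with Gaussian inputs are a standard solvable model \cite{saad,simsek}. Widening a network preserves its critical values \cite{fukumizu}. We show that, for generic targets, the critical values it adds stay bounded away from zero. Mean-field theorems establish global optimality on the condition that the flow converges \cite{chizat,petit}. In our finite-width model, the analogous condition fails for every trajectory that reaches a small loss.

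\textit{Tools:} That optimal nodes force additional zeros of the residual is a classical fact of rational approximation \cite{meier}, and Borwein \cite{borwein} proved coalescence of optimal real poles for specific functions. We combine this fact with the metric entropy of analytic functions \cite{kolmogorov}, a weighted estimate in the style of Agmon \cite{agmon}, and Gaussian small-ball bounds. The proof that wide networks reach a small loss is a standard comparison argument, as in \cite{ji}.

\subsection{Setup}\label{sec:setup}

Let $x\sim\mathcal N(0,I_d)$ with $d\ge1$, and let $\sigma(z)=\erf(z/\sqrt2)$. The network and its loss are
\begin{equation}
f_\theta(x)=\sum_{j=1}^r a_j\sigma(w_j\cdot x),\qquad \Ls_r(\theta)=\tfrac12\,\E\big[(f_\theta(x)-y(x_1))^2\big],
\end{equation}
with $\theta=(w_1,\dots,w_r,a_1,\dots,a_r)$. There is no regularizer and no constraint. By rotation invariance, choosing $e_1$ as the target direction loses nothing. We take the link $y$ to be odd, since an even part only adds a constant to the loss. Norms and inner products of functions of $x$ are those of $L^2$ for the input distribution, and $\Ls(f)=\frac12\|f-y\|^2$. We write $\bar f=\E[f\mid x_1]$, and $w^\perp$ for the component of $w$ orthogonal to $e_1$.

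Some genericity is necessary, because a target that is itself a network has a finite minimizer of zero loss. Let $h_n$ be the orthonormal Hermite polynomials and put $H_k=(-1)^kh_{2k+1}$. We consider
\begin{equation}\label{eq:target}
y=y_0+\tau\sum_{k\ge0}(1+k)^{-s}\xi_kH_k,\qquad \xi_k\ \text{i.i.d.\ }\mathcal N(0,1).
\end{equation}
The amplitude $\tau>0$ may be arbitrarily small and the exponent $s>\frac12$ arbitrarily large. The function $y_0$ is any fixed odd function with $\sum_k(1+k)^\epsilon\ip{y_0}{H_k}^2<\infty$ for some $\epsilon>0$. This includes odd polynomials, odd Lipschitz functions and the sign function, and in particular the target of the two-neuron example in \cite{martinelli}. \emph{Almost every target} means almost every realization of \eqref{eq:target}, in the spirit of prevalence \cite{hunt}. Constants in the theorems may depend on this realization.

\section{Merging neurons implement gated networks}\label{sec:limits}

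Since $\partial_\omega^l\sigma(\omega x_1)=x_1^l\sigma^{(l)}(\omega x_1)$, finite differences of $\kappa$ neurons can produce these functions for all $l<\kappa$. Neurons that merge at weight zero produce odd polynomials, and a saturating neuron produces a sign function. We therefore call
\begin{equation}\label{eq:gated}
f(x)=b\sign(x_1)+\sum_{l<\kappa_0}b_{0l}\,x_1^{2l+1}+\sum_{i=1}^m\ \sum_{l<\kappa_i}b_{il}\,x_1^l\,\sigma^{(l)}(\omega_ix_1)
\end{equation}
a \emph{gated network}. Its \emph{gates} are the distinct numbers $\omega_1,\dots,\omega_m>0$, of \emph{orders} $\kappa_i\ge1$, together with $\omega_0=0$ if $\kappa_0\geq1$. The top coefficients $b_{i,\kappa_i-1}$ are nonzero. A gate $\omega_i>0$ of order one is an ordinary neuron, and one of order two is the gated linear unit of \cite{martinelli}. The \emph{order} and the \emph{size} of $f$ are
\[
\kappa(f)=\max(1,\kappa_0,\dots,\kappa_m),\qquad \operatorname{size}(f)=\mathbf 1_{b\ne0}+\kappa_0+\dots+\kappa_m .
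\]
We call $f$ \emph{critical} if $\Ls(f)$ is stationary in all the $b_{il}$, in $\omega_1,\dots,\omega_m$, and in $b$ when $b\neq0$. Equivalently, $y-f$ is orthogonal to
\begin{equation}\label{eq:crit}
x_1^l\sigma^{(l)}(\omega_ix_1)\ \ (i\geq 1,\ l\le\kappa_i),\qquad x_1^{2l+1}\ \ (l<\kappa_0),\qquad \sign(x_1)\ \ (\text{if }b\ne0).
\end{equation}

A sequence $\theta_n$ of fixed width \emph{runs along a channel of order} $\kappa\ge2$ if
\begin{enumerate}
\item $f_{\theta_n}$ converges weakly to a gated network that has a gate $\omega$ of order $\kappa$,
\item at least $\kappa$ neurons have input weights converging to $\omega e_1$ or $-\omega e_1$, and
\item the sum of $|a_j|$ over these neurons tends to infinity.
\end{enumerate}
The two signs reflect the symmetry $(a_j,w_j)\mapsto(-a_j,-w_j)$. If $\omega>0$ and we use this symmetry to align the input weights, the positive and the negative output weights both diverge (Appendix~\ref{app:limits}).

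The following two statements hold for every odd square-integrable link. The first explains why functions of $x_1$ alone are the relevant limits.

\begin{lemma}\label{lem:align}
For every $\theta$,
\[
\|f_\theta-\bar f_\theta\|^2\le\sum_{j=1}^r\big(w_j^\perp+|w_j^\perp|^2w_j\big)\cdot\nabla_{w_j}\Ls_r(\theta).
\]
\end{lemma}

\begin{proposition}\label{prop:limits}
Let $\theta_n$ have width $r$, bounded loss, and $\|f_{\theta_n}-\bar f_{\theta_n}\|\to0$. Along a subsequence, $f_{\theta_n}$ converges weakly to a gated network $f$ of size at most $r$, and:
\begin{enumerate}
\item[(a)] if $\kappa(f)\ge2$, the subsequence runs along a channel of order $\kappa(f)$;
\item[(b)] if $(1+|\theta_n|)\,|\nabla\Ls_r(\theta_n)|\to0$, then $f$ is critical.
\end{enumerate}
\end{proposition}

\section{The order of the largest gate limits the loss}\label{sec:gap}

Wide networks approximate every odd target arbitrarily well. One would therefore expect critical solutions with many ordinary neurons and a very small loss. Our main theorem rules them out.

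\begin{theorem}\label{thm:main}
For almost every target there are $c,C>0$ such that every critical gated network $f$, of any size, has the following properties.
\begin{enumerate}
\item[(i)] With $\kappa=\kappa(f)$,
\begin{equation}\label{eq:law}
\Ls(f)\ \ge\ c\,\big(\kappa\log^3(2\kappa)\big)^{-(2s-1)} .
\end{equation}
\item[(ii)] For every $R\ge2$, at most $C\log R\,\log^2(R+\operatorname{size}(f))$ gates lie in $[0,R]$.
\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor:gap}
For almost every target there is $\delta>0$ such that, for all $r$ and $d$, every critical point of $\Ls_r$ has loss at least $\delta$.
\end{corollary}
\begin{proof}
At a critical point $\theta$ we have $f_\theta=\bar f_\theta$ by Lemma~\ref{lem:align}. Apply Proposition~\ref{prop:limits} to the constant sequence. It shows that $f_\theta$ is a critical gated network. Its order is one, since a constant sequence does not run along a channel. Now use \eqref{eq:law}.
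\end{proof}

The exponent in \eqref{eq:law} is sharp whenever $y_0$ is at least as smooth as the perturbation, that is,
\begin{equation}\label{eq:smooth}
\sum_{k\ge n}\ip{y_0}{H_k}^2=O(n^{1-2s}).
\end{equation}
In that case $y$ almost surely satisfies the same bound, by the law of large numbers and summation over dyadic ranges of $k$. The truncation $\sum_{k<\kappa}\ip y{H_k}H_k$ is then a critical gated network of order $\kappa$ with loss $O(\kappa^{1-2s})$. Thus an unlimited supply of gates of order at most $\kappa$ improves on a single such gate by at most a power of $\log\kappa$.

The proof is in Appendix~\ref{app:gap}, and its idea is as follows. The correlation of the residual with a neuron of weight $\omega$ defines a holomorphic function of $v=\omega^2/(1+\omega^2)$ in the unit disk. Optimal output weights make this function vanish at the gates, and optimal input weights add one more zero at each positive gate. We divide out the first set of zeros with a Blaschke product. If many gates are close together, the additional zeros make the quotient exponentially small near them. For a fixed configuration of gates and a random target, this is very improbable.

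The difficulty is that the configuration depends on the target and has as many free parameters as there are additional zeros. But the gates are real, so they stay away from the unit circle except near $v=1$. As a result the residual is sensitive to very few combinations of them. When a suitable weighted count of the neurons is at most $N$, only $\exp(O(\log^3N))$ configurations can be distinguished at accuracy $N^{-K}$, for any fixed $K$. This is few enough for a union bound.

\section{Optimizing a wide network leads to high-order channels}\label{sec:flow}

We first consider optimization that succeeds globally, by any method.

\begin{theorem}\label{thm:min}
For almost every target there are $r_0$ and numbers $K_r\to\infty$ with the following property. For all $d$ and all $r\ge r_0$, every minimizing sequence of $\Ls_r$ has a subsequence that runs along a channel of order at least $K_r$. In particular, $\Ls_r$ has no minimizer. Under \eqref{eq:smooth} one can take $K_r=cr/\log^3r$.
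\end{theorem}

Gradient flow $\dot\theta=-\nabla\Ls_r(\theta)$ need not minimize the loss. However, the levels in Theorem~\ref{thm:main} do not depend on the width, so it suffices to show that a wide network passes below one fixed level.

\begin{theorem}\label{thm:flow}
Fix $d$. Initialize independently, with $a_j\sim\mathcal N(0,1/r)$ and with $w_j$ drawn from a fixed distribution of full support in $\R^d$, for example $\mathcal N(0,I_d/d)$ as in LeCun initialization. For almost every target and every $K\ge2$ there are $c,C>0$ such that, with probability at least $1-Ce^{-cr}$ over the initialization, gradient flow has both of the following properties.
\begin{enumerate}
\item[(i)] $|\theta(t)|\to\infty$ as $t\to\infty$.
\item[(ii)] Suppose that, for each neuron, $w_j^\perp(t)$ is bounded or $|w_j(t)|$ is eventually monotone. This is automatic for $d=1$. Then there is a set $\mathcal T\subset[0,\infty)$ of density one such that every sequence $t_n\to\infty$ in $\mathcal T$ has a subsequence for which $\theta(t_n)$ runs along a channel of order at least $K$. The limit is a critical gated network.
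\end{enumerate}
\end{theorem}

Density one means that the fraction of $[0,T]$ occupied by $\mathcal T$ tends to one. The condition in (ii) allows neurons to saturate. It fails only if some input weight is unbounded in directions orthogonal to the target and its norm also oscillates forever. We have not excluded this possibility for $d\ge2$. Part (i) needs no such condition.

\section{Discussion}

For bias-free erf networks and generic single-index targets, the finite critical points describe only the upper part of the loss landscape. All of them, including the saddle lines created by duplicating neurons, lie above one positive level. Below that level, no method can converge to a critical point. Gated linear units are the first step of a hierarchy: every fixed order has its own loss floor, and optimal wide networks put many neurons into one gate.

The proof uses two features of the model. Gaussian smoothing maps erf neurons to erf neurons, which aligns critical points with the target. After alignment, each neuron has a single nonlinear parameter, which makes the number of distinguishable configurations small. Trainable biases or multi-index targets remove the second feature. We make no claim about those settings, about other activations, or about finite samples. Our constants are not explicit, so we do not predict the width at which the effect begins. Glorot initialization, whose input weights shrink with the width, is not covered by Theorem~\ref{thm:flow}. Removing the non-oscillation condition and proving that each trajectory has a unique limit function remain open.

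\appendix

\section{Merging neurons implement gated networks}\label{app:limits}

\subsection{Hermite expansion of a neuron}

For $|u|\le1$ let $g_u(x)=\E_\xi\sign\big(u\cdot x+\sqrt{1-|u|^2}\,\xi\big)$, where $\xi$ is standard normal. Then $g_{e_1}=\sign(x_1)$, and $g_u=\sigma(w\cdot x)$ for $u=w/\sqrt{1+|w|^2}$. The sign function has the classical expansion
\[
\sign=\sum_{k\ge0}\sqrt{c_k}\,H_k,\qquad c_k=\frac2\pi\,\frac{\binom{2k}k}{4^k(2k+1)}\asymp(1+k)^{-3/2}.
\]
The $c_k$ decrease and sum to one. Mehler's formula and the addition formula for Hermite polynomials give, in multi-index notation,
\begin{equation}\label{eq:hermite}
g_u=\sum_{|\gamma|\text{ odd}}\beta_\gamma u^\gamma h_\gamma,\qquad \beta_\gamma=(-1)^k\sqrt{c_k\,|\gamma|!/\gamma!}\ne0\quad(|\gamma|=2k+1).
\end{equation}
In particular $\bar g_u=g_{u_1e_1}=\sum_k\sqrt{c_k}\,u_1^{2k+1}H_k(x_1)$. The map $u\mapsto g_u\in L^2$ is continuous on the closed unit ball by \eqref{eq:hermite}. It is smooth on the open ball because all derivatives of $\sigma$ are bounded.

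\subsection{Proof of Lemma~\ref{lem:align}}

Move every neuron with velocity $\dot u=u^\perp$. Since $w=u/\sqrt{1-|u|^2}$, this means $\dot w=w^\perp+|w^\perp|^2w$. So the right side of the lemma equals $\ip{f_\theta-y}{\dot f_\theta}$. By \eqref{eq:hermite}, $\ip{\dot f_\theta}{h_\gamma}=(|\gamma|-\gamma_1)\ip{f_\theta}{h_\gamma}$. The target has no component with $|\gamma|>\gamma_1$, so
\[
\ip{f_\theta-y}{\dot f_\theta}=\sum_\gamma(|\gamma|-\gamma_1)\ip{f_\theta}{h_\gamma}^2\ge\|f_\theta-\bar f_\theta\|^2.\tag*{\qedsymbol}
\]

\subsection{Proof of Proposition~\ref{prop:limits}}

Write $f_n=f_{\theta_n}=\int g_u\,d\mu_n(u)$, where each neuron contributes mass $a_j/2$ at its position $u$ and mass $-a_j/2$ at $-u$. List the $2r$ atoms as $p_1,\dots,p_{2r}$, suppressing $n$. Pass to a subsequence along which every atom converges in the closed ball and $f_n$ converges weakly to some $f$. By assumption $f=\bar f$.

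\textit{The limit is a gated network.} The even moments of $\mu_n$ vanish, and the odd ones are $\ip{f_n}{h_\gamma}/\beta_\gamma$. Hence $\mu_n(q)$ has a limit $\mu(q)$ for every polynomial $q$. Since $f=\bar f$, this limit depends only on the restriction of $q$ to the axis $\R e_1$.

The measure $\mu_n$ annihilates all multiples of $\prod_i(u_1-p_{i,1})$, so $\mu$ annihilates all multiples of the limiting polynomial. Thus $\mu$ is a finite combination of evaluations of derivatives along the axis, at limits of the $p_{i,1}$. It is odd. Consequently $\mu(u_1^{2k+1})=\pi(k)+o(1)$, where the polynomial $\pi$ has degree equal to the highest derivative taken at $1$. Since $\sum_kc_k\,\mu(u_1^{2k+1})^2=\|f\|^2<\infty$, the polynomial $\pi$ is constant. So $\mu$ has at most point masses at $\pm1$.

Comparing Hermite coefficients shows that $f$ is the result of applying $\mu$ to $u\mapsto g_u$. This has the form \eqref{eq:gated}. A gate $\omega_i$ corresponds to the point $u_*=\omega_i/\sqrt{1+\omega_i^2}$. The highest derivative in $\mu$ at that point has order $\lambda-1$, where $\lambda=\kappa_i$ if $\omega_i>0$ and $\lambda=2\kappa_0$ if $\omega_i=0$.

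\textit{Neurons merge.} Fix a gate, and let $J$ index the atoms that tend to $p=u_*e_1$. Put $q_n(u)=\prod_{i\notin J}|u-p_i|^2$. These polynomials converge to a polynomial $q$ with $q(p)>0$. The measure $\nu_n=q_n\mu_n$ is carried by the atoms in $J$, and its moments converge to those of $\nu=q\mu$. The annihilation argument above now gives $(u_1-u_*)^{|J|}\nu=0$. Hence $\nu$ consists of derivatives of order less than $|J|$ at $p$. Its highest derivative still has order $\lambda-1$, because $q(p)\ne0$. Therefore $|J|\ge\lambda$.

A neuron contributes at most one atom to $J$ if $p\ne0$, and at most two if $p=0$. So at least $\kappa_i$ neurons converge to $\pm\omega_ie_1$. Likewise, if $b\ne0$, some atom tends to $e_1$. These groups of neurons are disjoint, so $\operatorname{size}(f)\le r$.

If $\lambda\ge2$, take $h=(u_1-u_*)^{\lambda-1}$. Then $\nu_n(h)\to\nu(h)\ne0$, although $h\to0$ on the atoms in $J$. The sum of $|a_j|$ over the group must therefore diverge. This proves (a). Since $\nu_n(1)$ stays bounded, the positive and negative masses both diverge.

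\textit{The limit is critical.} We first show that $\nu_n(\varphi_n)\to\nu(\varphi)$ whenever $\varphi_n\to\varphi$ in $C^\infty$ near $p$. Replace $\varphi_n$ by its tensor-product Hermite interpolant, whose nodes in each variable are the corresponding coordinates of the atoms in $J$. This leaves $\nu_n(\varphi_n)$ unchanged. The Newton coefficients of the interpolant are divided differences. It therefore converges to the Taylor polynomial of $\varphi$ at $p$ of degree less than $|J|$ in each variable. On this polynomial $\nu$ takes the value $\nu(\varphi)$, so the claim follows from the convergence of moments.

Let $\phi_n(u)=\ip{f_n-y}{g_u}$. These odd functions converge pointwise to $\phi(u)=\ip{f-y}{g_u}$, with locally bounded derivatives of every order in the open ball. Hence they converge in $C^\infty$ near $p$. At the position of neuron $j$, the value of $\phi_n$ is $\partial_{a_j}\Ls_r$, and $a_j\nabla\phi_n$ is the gradient of $\Ls_r$ with respect to that position. Near $\pm p$ the change of variables between $u$ and $w$ has bounded derivatives. For each polynomial $h$, the hypothesis of (b) thus gives
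\[
|\nu_n(h\phi_n)|\le C|\theta_n|\,|\nabla\Ls_r(\theta_n)|\to0,\qquad |\nu_n(h\,\partial_1\phi_n)|\le C|\nabla\Ls_r(\theta_n)|\to0 .
\]
So $\nu(h\phi)=\nu(h\,\partial_1\phi)=0$. If either $\phi$ or $\partial_1\phi$ vanished at $p$ along the axis to exact order $l<\lambda$, the choice $h=(u_1-u_*)^{\lambda-1-l}$ would contradict this. Hence $\partial_1^l\phi(p)=0$ for all $l\le\lambda$, which gives \eqref{eq:crit} for this gate. Finally, if $b\ne0$, some neuron converges in $L^2$ to $\pm\sign(x_1)$. For this neuron, $\partial_{a_j}\Ls_r\to0$ gives $\ip{f-y}{\sign(x_1)}=0$. \qed

\section{The order of the largest gate limits the loss}\label{app:gap}

Suprema in this appendix are over the closed unit disk. Constants are absolute up to the end of Section~\ref{app:trunc}. In Sections~\ref{app:net} and~\ref{app:random} they may depend on $\alpha,K,s,\tau$, and in Section~\ref{app:final} also on the realized target.

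\subsection{The residual as a holomorphic function}

To an odd function $\rho=\sum_k\rho_kH_k$ we associate $\hat\rho(v)=\sum_k\sqrt{c_k}\rho_kv^k$. By \eqref{eq:hermite},
\begin{equation}\label{eq:pair}
\ip\rho{g_{ue_1}}=u\,\hat\rho(u^2),\qquad -1\le u\le1 .
\end{equation}
The map $\rho\mapsto\hat\rho$ is an isometry onto the space $\Hs$ of real power series $F=\sum_kF_kv^k$ with $\|F\|^2=\sum_kF_k^2/c_k<\infty$. Since $\sum c_k=1$, these functions are continuous on the closed disk and $\sup|F|\le\|F\|$.

Let $DF=F+2vF'$, and let $d\mathfrak m$ be $\frac14(1-|v|^2)^{-1/2}$ times area measure on the disk. A beta integral gives $(2k+1)^2\int|v|^{2k}d\mathfrak m=1/c_k$. Hence the inner product has the exact local form
\begin{equation}\label{eq:area}
\ip FG=\int DF\,\overline{DG}\;d\mathfrak m .
\end{equation}
For $0<\alpha<1/6$ define the stronger norm
\begin{equation}\label{eq:plus}
\|F\|_+^2=\int|DF|^2(1-|v|^2)^{-2\alpha}d\mathfrak m\ \asymp\ \sum_k(1+k)^{2\alpha}F_k^2/c_k .
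\end{equation}
Put $Y=\hat y$. We fix $\alpha$ so small that $\E\|Y\|_+^2<\infty$, and smaller than an absolute constant determined in the proof of Lemma~\ref{lem:trunc}.

A \emph{configuration} $Z$ is a finite multiset in $[0,1]$ that contains $1$ at most once. We write $+$ for the union of multisets. Let $\Hs_Z$ be the closed subspace of functions vanishing on $Z$ with multiplicity. Let $P_Z$ be the orthogonal projection onto it, and put $R_Z=P_ZY$. An \emph{excess zero} of $R_Z$ is a point of $[0,1)$ at which it vanishes to a higher order than $Z$ prescribes.

A gated network $f$ defines a configuration $Z$. It contains $v_i=\omega_i^2/(1+\omega_i^2)$ with multiplicity $\kappa_i$, and it contains $1$ if $b\ne0$. By \eqref{eq:pair}, $\hat f\perp\Hs_Z$. If $f$ is critical, \eqref{eq:crit} and \eqref{eq:pair} show that $Y-\hat f\in\Hs_Z$, with one more zero at each positive gate. Thus
\begin{equation}\label{eq:dict}
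\Ls(f)=\tfrac12\|R_Z\|^2,\qquad\text{and } v_1,\dots,v_m\text{ are excess zeros of }R_Z .
\end{equation}

\subsection{Division and multiplication}

For $z\in[0,1)$ and a finite multiset $A\subset[0,1)$, let $b_z(v)=(z-v)/(1-zv)$ and $B_A=\prod_{z\in A}b_z$. These functions have modulus one on the unit circle, and $b_z$ is an involution of the disk. For $|v|\le1$ and $z\le\zeta\le1$ we use the elementary bounds
\begin{gather}
|v-\zeta|\le|1-\zeta v|\le2|1-zv|,\qquad |1-zv|\ge\max(1-z,\,1-|v|),\label{eq:elem}\\
|B_A-1|\le\sum_{z\in A}\frac{2(1-z)}{|1-zv|},\qquad |B_A'|\le\sum_{z\in A}\frac{2(1-z)}{|1-zv|^2}.\label{eq:blaschke}
\end{gather}

\begin{lemma}\label{lem:tools}
Let $F\in\Hs$, and let $h$ be holomorphic near the closed disk with real coefficients.
\begin{enumerate}
\item[(a)] If $F\in\Hs_A$ with $A\subset[0,1)$, then $\|F/B_A\|\le\|F\|$.
\item[(b)] $\|hF\|\le2\|h\|_{C^1}\|F\|$, where $\|h\|_{C^1}=\sup|h|+\sup|h'|$.
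\item[(c)] If $F(\zeta)=0$ and $0\le p\le\zeta\le1$, $p<1$, then $\int|F|^2|1-pv|^{-2}d\mathfrak m\le C\|F\|^2$, and
\[
\|hF\|\le C\big(\sup|h|+\sup|(1-pv)h'|\big)\|F\|.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(a) It suffices to treat one factor $b_z$. Since $c_k$ decreases, the backward shift $SF=(F-F(0))/v$ is a contraction. So $Q=F/(v-z)=\sum_{i\ge0}z^iS^{i+1}F$ lies in $\Hs$. Then
\[
\|F\|^2-\|F/b_z\|^2=\|(v-z)Q\|^2-\|(1-zv)Q\|^2=(1-z^2)\big(\|vQ\|^2-\|Q\|^2\big)\ge0 .
\]
(b) Use \eqref{eq:area}, the identity $D(hF)=h\,DF+2vh'F$, and $\int|F|^2d\mathfrak m\le\|F\|^2$.

(c) The coefficients of $Q=F/(v-\zeta)$ are $Q_k=\sum_{i>k}F_i\zeta^{i-k-1}$. By Cauchy--Schwarz, $Q_k^2\le C(1+k)^{-1/4}\sum_{i>k}i^{5/4}F_i^2$. Therefore
\[
\int|Q|^2d\mathfrak m\le C\sum_k(1+k)^{-1/2}Q_k^2\le C\sum_ii^{5/4}F_i^2\sum_{k<i}(1+k)^{-3/4}\le C\|F\|^2 .
\]
The first claim follows from \eqref{eq:elem}. The second follows from the first and the formula for $D(hF)$.
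\end{proof}

\subsection{Discarding neurons with very large weights}\label{app:trunc}

\begin{lemma}\label{lem:trunc}
Let $Z=A+A^*+\{\zeta\}$, where $\zeta=\max Z$ and $A,A^*\subset[0,1)$. Then
\[
\|R_Z-R_{A+\{\zeta\}}\|\le C\|Y\|_+\sum_{z\in A^*}(1-z)^\alpha .
\]
\end{lemma}

\begin{proof}
Assume $A^*$ is nonempty. Put $p=\max A^*$, $\Omega=(1-pv)^{-\alpha}$, $R=R_{A+\{\zeta\}}$ and $G=\Omega R$.

We first show that $\|G\|\le C\|Y\|_+$. The function $\Omega G$ lies in $\Hs_{A+\{\zeta\}}$, so it is orthogonal to $Y-R$. That is,
\begin{equation}\label{eq:agmon}
\ip{\Omega^{-1}G}{\Omega G}=\ip Y{\Omega G}.
\end{equation}
We have $D(\Omega^{\pm1}G)=\Omega^{\pm1}(DG\pm E)$ with $E=2\alpha pvG/(1-pv)$. Since $G(\zeta)=0$, Lemma~\ref{lem:tools}(c) gives $\|E\|_{L^2(\mathfrak m)}\le C\alpha\|G\|$. The left side of \eqref{eq:agmon} is
\[
\int\frac{\overline\Omega}{\Omega}\,(DG-E)\,\overline{(DG+E)}\;d\mathfrak m .
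\]
As $|\overline\Omega/\Omega-1|\le\pi\alpha$, it is at least $(1-C\alpha)\|G\|^2$. We require $C\alpha\le\frac12$. Since $|\Omega|\le2(1-|v|^2)^{-\alpha}$, the right side of \eqref{eq:agmon} is at most $C\|Y\|_+\|G\|$. This proves the bound on $G$.

Next, $R_Z$ is the point of $\Hs_Z$ nearest to $R$, and $B_{A^*}R\in\Hs_Z$. Hence $\|R-R_Z\|\le\|hG\|$ with $h=(B_{A^*}-1)(1-pv)^\alpha$. Every $z\in A^*$ is at most $p$, so \eqref{eq:elem} and \eqref{eq:blaschke} give
\[
|h|+|(1-pv)h'|\le C\sum_{z\in A^*}(1-z)|1-zv|^{\alpha-1}\le C\sum_{z\in A^*}(1-z)^\alpha .
\]
Lemma~\ref{lem:tools}(c) completes the proof.
\end{proof}

\subsection{Few configurations represent all others}\label{app:net}

Define the \emph{mass} of a configuration by $M(Z)=\sum_{z\in Z}(1-z)^{\alpha/2}$. A bound on the mass does not bound the number of points. Fix $K\ge1$, and for an integer $N$ put $\varepsilon=N^{-2(K+2)/\alpha}$. The \emph{skeleton} of a nonempty $Z$ is the pair $(A,\zeta)$ defined as follows: $\zeta=\max Z$, and $A$ consists of the points in $[0,1-\varepsilon]$ that remain after one copy of $\zeta$ is removed.

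\begin{lemma}\label{lem:net}
For all large $N$ there is a deterministic family $\mathcal S_N$ of at most $\exp(C_K\log^3N)$ skeletons of configurations of mass at most $N$, with the following property. If $M(Z)\le N$ and $Z$ has skeleton $(A,\zeta)$, then some $(\tilde A,\tilde\zeta)\in\mathcal S_N$ satisfies
\[
|\tilde A|=|A|,\qquad\sup|B_A-B_{\tilde A}|\le N^{-K},\qquad\|R_Z-R_{\tilde A+\{\tilde\zeta\}}\|\le N^{-K}\|Y\|_+ .
\]
\end{lemma}

\begin{proof}
The discarded points satisfy $\sum(1-z)^\alpha\le\varepsilon^{\alpha/2}N=N^{-K-1}$. By Lemma~\ref{lem:trunc},
\begin{equation}\label{eq:trunc}
\|R_Z-R_{A+\{\zeta\}}\|\le CN^{-K-1}\|Y\|_+ .
\end{equation}
Also $|A|\le N\varepsilon^{-\alpha/2}=N^{K+3}$ and $\|B_A\|_{C^1}\le1+2|A|/\varepsilon=N^{O(1)}$.

\textit{Comparing two skeletons.} Take a unit vector $F\in\Hs_{A+\{\zeta\}}$ and put $G=F/B_A$. Then $\|G\|\le1$ and $G(\zeta)=0$, so
\[
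|G(\tilde\zeta)|^2\le\sum_kc_k(\zeta^k-\tilde\zeta^k)^2\le\sum_kc_k\min(1,k|\zeta-\tilde\zeta|)^2\le C|\zeta-\tilde\zeta|^{1/2}.
\]
The function $B_{\tilde A}\,(G-G(\tilde\zeta))$ belongs to $\Hs_{\tilde A+\{\tilde\zeta\}}$, and Lemma~\ref{lem:tools}(b) bounds its distance from $F$. The same holds with the skeletons exchanged. Orthogonal projections satisfy $\|P-\tilde P\|\le\|(1-\tilde P)P\|+\|(1-P)\tilde P\|$, so
\begin{equation}\label{eq:cont}
\|P_{A+\{\zeta\}}-P_{\tilde A+\{\tilde\zeta\}}\|\le4\|B_A-B_{\tilde A}\|_{C^1}+N^{O(1)}|\zeta-\tilde\zeta|^{1/4}.
\end{equation}

\textit{Counting Blaschke products.} Consider the logarithmic derivative
\[
\Lambda_A=\frac{B_A'}{B_A}=\sum_{z\in A}\Big(\frac1{v-z}+\frac z{1-zv}\Big).
\]
For $|v_0|=1$ put $\varrho(v_0)=(\varepsilon+|1-v_0|)/6$. By \eqref{eq:elem}, $|v_0-z|=|1-zv_0|\ge2\varrho(v_0)$ for $z\in A$. So $\Lambda_A$ is holomorphic and bounded by $12|A|/\varepsilon=N^{O(1)}$ on the disk of radius $\varrho(v_0)$ about $v_0$. The unit circle is covered by $O(\log N)$ of the concentric disks of half the radius, since a bounded number suffices for each dyadic range of $\varepsilon+|1-v_0|$.

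Let $\eta$ be a fixed negative power of $N$. On each of these disks, expand $\Lambda_A$ in powers of $(v-v_0)/\varrho(v_0)$. The coefficients are bounded by $N^{O(1)}$. Recording the first $O(\log N)$ of them, each with $O(\log N)$ bits, determines $\Lambda_A$ on the smaller disk to within $\eta/2$. We also record $|A|$. This uses $O(\log^3N)$ bits in total.

If $A$ and $\tilde A$ have the same record, then $B_A/B_{\tilde A}$ equals $1$ at $v=1$. On the circle its derivative has modulus $|\Lambda_A-\Lambda_{\tilde A}|\le\eta$. Hence $|B_A-B_{\tilde A}|\le\pi\eta$ and $|B_A'-B_{\tilde A}'|\le N^{O(1)}\eta$ on the circle, and on the disk by the maximum principle.

Finally, record $\zeta$ to within $\eta$, and choose $\eta$ so small that the right side of \eqref{eq:cont} is at most $N^{-K-1}$. Let $\mathcal S_N$ contain one skeleton for each record that occurs. Together with \eqref{eq:trunc}, this proves the lemma.
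\end{proof}

\subsection{Bounds that hold for all configurations at once}\label{app:random}

From now on $K_0=5s/\alpha+5$ and $K=K_0+3$. For $k\geq0$ let $I_k=[1-2^{-k},\,1-2^{-k-1})$.

\begin{proposition}\label{prop:random}
Almost surely there is $N_0$ such that the following holds for all $N\ge N_0$ and all nonempty $Z$ with $M(Z)\le N$ and skeleton $(A,\zeta)$.
\begin{enumerate}
\item[(a)] If $2^k\le N$, then $R_Z$ has at most $C\log^2N$ excess zeros in $I_k$.
\item[(b)] If $n$ is an integer with $\max\big(|A|+1,\,(C_K+1)\log^3N\big)\le n\le N^2$, then $\|R_Z\|\ge c\,n^{1/2-s}$.
\end{enumerate}
\end{proposition}

\begin{proof}
Throughout, $N$ is large. Let $\Pi_n$ be the orthogonal projection onto polynomials of degree less than $n$. By \eqref{eq:target},
\begin{equation}\label{eq:var}
\Var\ip FY\ge\tau^2n^{-2s}\|\Pi_nF\|^2\qquad(F\in\Hs,\ n\geq 1).
\end{equation}

\textit{One skeleton.} Fix $(\tilde A,\tilde\zeta)\in\mathcal S_N$ and $k$ with $2^k\le N$. Put $\ell=\lceil(C_K+2)\log^2N\rceil+1\le N$, and let $\psi=b_{1-2^{-k}}$. Then $\sup|\psi'|\le2N$, and $|\psi|\le\frac12$ on $I_k$. Define $T:\Hs\to\R^\ell$ by letting $TF$ be the first $\ell$ Taylor coefficients at $0$ of
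\[
\big(P_{\tilde A+\{\tilde\zeta\}}F\,/\,B_{\tilde A}\big)\circ\psi .
\]
This function is bounded by $\|F\|$, so $\|T\|\le1$ by Parseval's identity.

Identify $\R^\ell$ with polynomials of degree less than $\ell$. Let $V$ be the hyperplane of those that vanish at $\psi(\tilde\zeta)$. For a unit vector $q\in V$, put $G=q\circ\psi$ and $F=B_{\tilde A}G$. Then $F\in\Hs_{\tilde A+\{\tilde\zeta\}}$ and $TF=q$. Moreover $\sup|G'|\le2N\ell^{3/2}\le2N^{5/2}$ and $|G(v)|\le2N^{5/2}|v-\tilde\zeta|$. By \eqref{eq:elem} and \eqref{eq:blaschke},
\[
|DF|\le CN^{5/2}\Big(1+\sum_{z\in\tilde A}\frac{1-z}{|1-zv|}\Big)\le CN^{7/2}(1-|v|)^{-\alpha/2}.
\]
For the last step, each fraction is at most one, so it is at most its own power $\alpha/2$; then use $M(\tilde A)\le N$. Since $\alpha<1/6$, integration in \eqref{eq:plus} gives $\|F\|\le\|F\|_+\le N^4$.

Take $n_*=\lceil N^{5/\alpha}\rceil$. By \eqref{eq:plus}, $\|F-\Pi_{n_*}F\|\le Cn_*^{-\alpha}N^4\le\frac12$. Hence
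\[
1=\ip{T^*q}F\le N^4\|\Pi_{n_*}T^*q\|+\tfrac12 .
\]
With \eqref{eq:var} this yields $\Var\ip q{TY}\ge N^{-2K_0}$. So the projection of $TY$ onto $V$ is a Gaussian vector in dimension $\ell-1$ with covariance at least $N^{-2K_0}$ times the identity. Its density is at most $(N^{K_0}/\sqrt{2\pi})^{\ell-1}$, whatever its mean. Therefore
\[
\mathbb P\big(|TY|\le N^{-K_0-1}\big)\le N^{-(\ell-1)}\le\exp\big(-(C_K+2)\log^3N\big).
\]
These probabilities are summable over $\mathcal S_N$, $k$ and $N$. By the Borel--Cantelli lemma, almost surely $|TY|>N^{-K_0-1}$ for all large $N$, all members of $\mathcal S_N$ and all such $k$. We may also assume $\|Y\|_+\le N$.

\textit{Proof of (a).} Given $Z$, choose $(\tilde A,\tilde\zeta)$ from Lemma~\ref{lem:net}, and put $\chi=(R_Z/B_A)\circ\psi$. On the circle, and hence on the disk,
\[
|\chi|\le N,\qquad\big|R_Z/B_A-R_{\tilde A+\{\tilde\zeta\}}/B_{\tilde A}\big|\le2N^{1-K}=2N^{-K_0-2}.
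\]
So the vector of the first $\ell$ Taylor coefficients of $\chi$ has length at least $\frac12N^{-K_0-1}$.

Suppose $R_Z$ has $m$ excess zeros in $I_k$. Then $\chi$ has $m$ zeros in $|v|\le\frac12$. The Blaschke factor of each has modulus at most $\frac45$ on that disk. Dividing them out and using the maximum principle gives $|\chi|\le N(\frac45)^m$ there. Parseval's identity on $|v|=\frac12$ now yields
\[
\tfrac12N^{-K_0-1}\le2^\ell N\,(4/5)^m .
\]
Thus $m\le C\log^2N$.

\textit{Proof of (b).} Fix $(\tilde A,\tilde\zeta)\in\mathcal S_N$ and $n\ge|\tilde A|+1$. The space $\Hs_{\tilde A+\{\tilde\zeta\}}$ contains an $n$-dimensional space of polynomials of degree less than $2n$. By \eqref{eq:var}, the projection of $Y$ onto it has covariance at least $\tau^2(2n)^{-2s}$ times the identity. The unit ball of $\R^n$ has volume at most $(2\pi e/n)^{n/2}$. Bounding the density again gives
\[
\mathbb P\Big(\|R_{\tilde A+\{\tilde\zeta\}}\|\le e^{-3/2}\,\tau\sqrt n\,(2n)^{-s}\Big)\le e^{-n}.
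\]
This is summable over $\mathcal S_N$, $n\ge(C_K+1)\log^3N$ and $N$. So almost surely none of these events occurs for large $N$. Passing from $(\tilde A,\tilde\zeta)$ to $Z$ changes the norm by at most $N^{1-K}$. This is negligible compared with $n^{1/2-s}\ge N^{1-2s}$, because $K>2s$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:final}

Fix a target $y\ne0$ for which Proposition~\ref{prop:random} holds. Let $f$ be critical, with configuration $Z$, order $\kappa$ and mass $M=M(Z)$. If $Z$ is empty, then $f=0$ and both claims are immediate. Otherwise let $m_k$ be the number of distinct points of $Z$ in $I_k$. By \eqref{eq:dict}, all of them except possibly $0$ are excess zeros. Proposition~\ref{prop:random}(a) with $N=\max(N_0,\lceil M\rceil,2^k)$ gives
\begin{equation}\label{eq:mk}
m_k\le C\big(k+\log(2+M)\big)^2\qquad\text{for all }k\ge0 .
\end{equation}
A gate in $[0,R]$ corresponds to a point of some $I_k$ with $2^k\le1+R^2$. Since $M\le\operatorname{size}(f)$, summing \eqref{eq:mk} proves (ii).

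For (i), every multiplicity is at most $\kappa$, so
\[
M\le\kappa\sum_k2^{-k\alpha/2}m_k\le C\kappa\log^2(2+M).
\]
This forces $M\le C\kappa^2$, a bound in which the size of $f$ does not appear. Take $N=C_1\kappa^2$, with an integer $C_1$ large enough that $N\ge\max(N_0,M)$. The part $A$ of the skeleton meets only intervals $I_k$ with $k\le C\log N$. By \eqref{eq:mk}, $|A|+1\le C\kappa\log^3N$, where $C$ does not depend on $C_1$. We may assume $C\geq C_K+1$. For large $C_1$, the integer $n=\lceil C\kappa\log^3N\rceil$ is at most $N^2$. Proposition~\ref{prop:random}(b) and \eqref{eq:dict} give $\Ls(f)\ge c\,n^{1-2s}$, which is \eqref{eq:law}. \qed

\section{Optimizing a wide network leads to high-order channels}

\subsection{Proof of Theorem~\ref{thm:min}}

Let $\Ls^*=\inf\Ls_r$. Every gated network of size at most $r$ is an $L^2$ limit of networks of width $r$. For a positive gate, use finite differences in $\omega$. For the sign term, let one weight tend to infinity. For the polynomial part, use divided differences of $g_{\sqrt v\,e_1}/\sqrt v=\sum_k\sqrt{c_k}\,v^kH_k$ at $\kappa_0$ distinct positive nodes tending to zero. So all these gated networks have loss at least $\Ls^*$. In particular,
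\begin{equation}\label{eq:upper}
\Ls^*\le\tfrac12\sum_{k\ge r}\ip y{H_k}^2 .
\end{equation}

Let $\theta_n$ be a minimizing sequence. By \eqref{eq:hermite}, $\bar f_{\theta_n}$ is again a network of width $r$. Hence $\Ls_r(\theta_n)\ge\Ls^*+\frac12\|f_{\theta_n}-\bar f_{\theta_n}\|^2$, and Proposition~\ref{prop:limits} applies. By weak lower semicontinuity, its limit $f$ has $\Ls(f)\le\Ls^*$. So $f$ minimizes the loss among gated networks of size at most $r$, and it is therefore critical.

Now compare \eqref{eq:law} with \eqref{eq:upper}. The right side of \eqref{eq:upper} tends to zero, so $\kappa(f)\ge K_r$ for numbers $K_r\to\infty$ that do not depend on $d$ or on the sequence. Under \eqref{eq:smooth} it is $O(r^{1-2s})$. Then $\kappa\log^3(2\kappa)\ge cr$, and $\kappa\le r$ gives $\kappa\ge cr/\log^3r$. Proposition~\ref{prop:limits}(a) finishes the proof. \qed

\subsection{Wide networks reach a small loss}

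Along gradient flow, $\int_0^t|\dot\theta|^2\le\Ls_0:=\Ls_r(\theta(0))$. So the flow exists for all time and
\begin{equation}\label{eq:sqrt}
|\theta(t)-\theta(0)|\le\sqrt{t\,\Ls_0}.
\end{equation}

\begin{lemma}\label{lem:small}
Fix an odd square-integrable link and $\epsilon>0$. With the initialization of Theorem~\ref{thm:flow}, $\lim_t\Ls_r(\theta(t))\le\epsilon$ with probability at least $1-Ce^{-cr}$.
\end{lemma}

\begin{proof}
Write $\theta=(W,a)$. By \eqref{eq:pair}, an odd function of $x_1$ that is orthogonal to all neurons on the axis is zero. So some fixed network $\sum_{i}a^*_i\sigma(w^*_i\cdot x)$ with distinct $w_i^*$ lies within $\sqrt\epsilon/4$ of $y$. We have $\|\sigma(w\cdot x)-\sigma(\tilde w\cdot x)\|\le|w-\tilde w|$. Choose disjoint balls $U_i$ about the $w_i^*$, with a common radius $\varrho$ such that $\varrho\sum_i|a_i^*|\le\sqrt\epsilon/4$.

With probability at least $1-Ce^{-cr}$, each $U_i$ contains $n_i\ge cr$ initial input weights and $|a(0)|\le2$. Set $\tilde a_j=a^*_i/n_i$ if $w_j(0)\in U_i$, and $\tilde a_j=0$ otherwise. Then
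\[
\|f_{(W(0),\tilde a)}-y\|\le\sqrt\epsilon/2,\qquad|\tilde a|^2\le C_1/r,\qquad|a(0)-\tilde a|^2\le C_2,
\]
with constants independent of $r$. Put $T=C_2/\epsilon$.

Given $W(0)$, the function $f_{\theta(0)}$ is a centered Gaussian vector with $\E\|f_{\theta(0)}\|^2\le1$. Hence $\E\exp(\|f_{\theta(0)}\|^2/4)\le\sqrt2$. With probability at least $1-Ce^{-cr}$ we therefore also have $\Ls_0\le\epsilon r/(4C_1T)$. For $t\le T$, \eqref{eq:sqrt} then gives
\[
\|f_{(W(t),\tilde a)}-f_{(W(0),\tilde a)}\|\le|\tilde a|\sqrt{T\Ls_0}\le\sqrt\epsilon/2 .
\]
So $\Ls_r(W(t),\tilde a)\le\epsilon/2$. Since the loss is convex in $a$,
\[
\frac d{dt}\,\tfrac12|a-\tilde a|^2=\nabla_a\Ls_r\cdot(\tilde a-a)\le\frac\epsilon2-\Ls_r(\theta(t)).
\]
Integrating over $[0,T]$ and using that the loss decreases, we get $\Ls_r(\theta(T))\le\epsilon/2+C_2/(2T)=\epsilon$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:flow}}

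Here $K$ is the order in the statement of the theorem. Choose $\epsilon$ smaller than $\delta$ in Corollary~\ref{cor:gap} and smaller than the right side of \eqref{eq:law} at $\kappa=K$. We work on the event of Lemma~\ref{lem:small}, on which the limiting loss $\Ls_\infty$ is at most $\epsilon$.

(i) If $|\theta(t)|$ does not tend to infinity, then $\theta(t_n)\to\theta^*$ for some $t_n\to\infty$. By continuous dependence on initial conditions, the trajectory starting at $\theta^*$ has constant loss $\Ls_\infty$. So $\theta^*$ is a critical point with loss below $\delta$, contradicting Corollary~\ref{cor:gap}.

(ii) Put $\Psi(t)=(1+|\theta(t)|)^2|\nabla\Ls_r(\theta(t))|^2$. By \eqref{eq:sqrt}, $\Psi(t)\le C(1+t)|\dot\theta(t)|^2$. Since $|\dot\theta|^2$ is integrable, dominated convergence gives $\frac1T\int_0^T\Psi\to0$. A nonnegative function whose averages tend to zero tends to zero along a set of density one (the Koopman--von Neumann lemma). Let $\mathcal T$ be such a set.

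Consider the right side of Lemma~\ref{lem:align} along $\mathcal T$. Each term $w_j^\perp\cdot\nabla_{w_j}\Ls_r$ is at most $\sqrt\Psi$. If $w_j^\perp$ is bounded, the term $|w_j^\perp|^2\,w_j\cdot\nabla_{w_j}\Ls_r$ is $O(\sqrt\Psi)$. Otherwise $|w_j|$ is unbounded and eventually monotone, hence eventually nondecreasing. Then this term is eventually nonpositive, because $w_j\cdot\nabla_{w_j}\Ls_r=-\frac12\frac d{dt}|w_j|^2$. It follows that $\|f_\theta-\bar f_\theta\|\to0$ along $\mathcal T$.

Proposition~\ref{prop:limits} now applies to every sequence $t_n\to\infty$ in $\mathcal T$. It produces a critical gated network $f$ with $\Ls(f)\le\Ls_\infty\le\epsilon$. By \eqref{eq:law} and the choice of $\epsilon$, we have $\kappa(f)\geq K$. So the subsequence runs along a channel of order at least $K$. \qed

\end{document}
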